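\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\Pc}{\mathcal P}
\newcommand{\hS}{\widehat S}
\newcommand{\hd}{\widehat d}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{High-Dimensional Learning of Latent Hierarchies\\ under Arbitrary Residual Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A hierarchy of hidden factors often explains much of the dependence in high-dimensional data, but rarely all of it. We determine when an unknown hierarchy can be learned in the presence of unknown residual correlations. We assume only that the covariance matrix lies within a factor $\kappa$, in the semidefinite order, of that of a multi-resolution latent tree model. This allows sparse or dense residuals of either sign, among both observed and hidden variables. For a $b$-ary tree with edge correlation $\rho$, the problem has a sharp transition at the Kesten--Stigum threshold $b\rho^2=1$. Below it, a sparse residual can erase the tree from the distribution. Above it, a method based on semidefinite programming succeeds with $n=(\kappa\log p)^{O(1/\alpha)}$ samples, where $p$ is the number of variables and $\alpha=\log_b(b\rho^2)$. For every pair among $99\%$ of the variables, it locates their common ancestor to within $O(\alpha^{-1}\log(\kappa\log p))$ of the $\log_2p$ scales. We prove that, already for constant $\kappa$, an error of this order is unavoidable and $(\log p)^{1/\alpha-1-o(1)}$ samples are necessary.
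\end{abstract}

\section{Introduction}

A covariance matrix on $p$ variables can be learned from $n\ll p$ samples only if it has structure, and one common structure is a hierarchy of hidden causes. The return of a stock, for example, responds to the market, to its sector, and to its industry within that sector. Latent tree models describe such data, and much is known about learning them. The guarantees, however, require the tree to account for essentially all of the dependence. In practice two firms in unrelated sectors may share a supplier, and two industries may rely on the same commodity. Such \emph{residual} correlations can exceed those produced by the tree. A method that joins the most correlated variables then goes wrong in its first step.

Choi, Chandrasekaran and Willsky~\cite{CCW} proposed to combine a tree across scales with sparse residual correlations within each scale. They took the hierarchy as known and gave heuristics for fitting the model. Janzamin and Anandkumar~\cite{JA} proved high-dimensional guarantees for splitting a covariance matrix into a Markov part and a residual part. In their setting all variables are observed, and the residual is confined to the edges where the precision matrix attains its largest magnitude. They note that hidden variables together with residual correlations lead to non-identifiable models, and they leave learning in the presence of both as an open problem.

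In this paper we solve that problem for multi-resolution trees whose cells have comparable size and strength at each scale. The tree is unknown, all its internal variables are hidden, and the support and signs of the residual are unrestricted.

\subsection*{Summary of Contributions}

Our contributions are threefold. First, we show that the non-identifiability noted in~\cite{JA} is governed by the Kesten--Stigum threshold. Below the threshold it can be total. Above it, the covariance matrix determines the hierarchy on almost all variables up to $O(\log\log p)$ scales, and this order is tight (Theorem~\ref{thm:exact}).

Second, and this is the main result, we give a polynomial-time method that attains this accuracy from polylogarithmically many samples everywhere above the threshold (Theorem~\ref{thm:main}). The residual need not be small: the factor $\kappa$ may be any constant, or may grow with $p$.

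Third, we show that the power of $\log p$ in the sample size must diverge at the threshold, at the same rate $1/\alpha$ as in our upper bound (Theorem~\ref{thm:lower}). This does not happen for exact tree models, so it is a cost of the residual correlations themselves.

\subsection{Related Works}

\paragraph{Latent Tree Models:} Methods based on distances between observed variables~\cite{ESSW,CTAW} have sample bounds exponential in the depth, hence polynomial in $p$ for balanced trees. Mossel~\cite{M} showed that above the Kesten--Stigum threshold~\cite{KS} logarithmically many samples suffice, by estimating hidden variables recursively. This was extended to general trees in~\cite{DMR}, and $O(\log^2p)$ samples suffice for Gaussian models~\cite{MRS}. These works allow less regular trees than we do, but assume that the tree model holds exactly. We follow their recursive strategy.

\paragraph{Perturbed Trees:} Learning has been studied under independent noise at each node~\cite{KHC,Z} and under corruption of a limited number of samples~\cite{ZT}. Janson and Mossel~\cite{JM} showed that the Kesten--Stigum threshold governs estimation of the root of a \emph{known} tree from very noisy leaves. We know of no earlier guarantee with $p^{o(1)}$ samples for an unknown deep tree under residual correlations of constant size.

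\paragraph{Decompositions with Hidden Factors:} Approximate factor models~\cite{FLM} allow a sparse residual, with a few factors whose eigenvalues are of order $p$. The sparse plus low-rank method of~\cite{CPW} uses a number of samples of order $p$. Our models have of order $p$ hidden factors, and the coarse ones may be only polynomially weakly correlated with each observed variable. Recovering a structured matrix from a constant-factor spectral approximation is studied in~\cite{JLMSST}, with access to the matrix instead of samples.

\paragraph{Tools:} Merging variables by pairwise rotations comes from treelets~\cite{LNW}. Our constraint uses the dual of the semidefinite relaxation of sparse PCA~\cite{AEJL,BR}, over the cone of walk-summable matrices~\cite{MJW}. We round by expander decomposition~\cite{KVV}, inside a minimax argument in the spirit of~\cite{R}. The new ingredients are the test of Section~\ref{sec:program}, the proof that its errors do not compound across scales, and the lower-bound constructions.

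\section{Preliminaries and Problem Statement}

\paragraph{Notation:} Let $p\ge2$, $[p]=\{1,\dots,p\}$ and $h=\lceil\log_2p\rceil$. For a vector $x$ and a set $A$, the vector $x_A$ equals $x$ on $A$ and zero elsewhere. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\preceq$ for the semidefinite order. The letter $C$ denotes absolute constants.

\subsection{Multi-Resolution Markov Models}

A \emph{hierarchy} is a sequence of partitions $\T_0,\dots,\T_h$ of $[p]$, each refining the next, from singletons to the whole set. Consecutive partitions may coincide. Members of $\T_k$ are the \emph{cells of scale $k$}. The hierarchy is determined by the \emph{merge scales}
\[
d(i,j)=\min\{k:\ i\text{ and }j\text{ lie in the same cell of }\T_k\}.
\]
Give each cell $u\in\T_k$ a hidden variable $z_u=z_{\mathrm{parent}(u)}+\sigma_k\zeta_u$, with no parent term at the root. The \emph{innovations} $\zeta_u$ are independent standard Gaussians. We observe $g_iz_{\{i\}}$ for $i\in[p]$, where $g\in\mathbb R^p$ is a vector of loadings. This Markov model on a tree has observed covariance
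\begin{equation}\label{eq:model}
\Sigma_M=\sum_{k=0}^h\sigma_k^2\sum_{u\in\T_k}g_ug_u^T .
\end{equation}

Our running example is the \emph{$(b,\rho)$-tree}, for an integer $b\ge2$ and $0<\rho<1$. On a complete $b$-ary tree, put $z_{\mathrm{root}}=\zeta_{\mathrm{root}}$ and $z_v=\rho z_{\mathrm{parent}(v)}+\sqrt{1-\rho^2}\,\zeta_v$, and observe the leaves in an unknown order. Here we allow $\zeta\sim N(0,\Omega)$. The exact tree model is the case $\Omega=I$.

\subsection{Problem Statement}

The data have covariance $\Sigma=\Sigma_M-\Sigma_R$. The hierarchy, the loadings, the variances $\sigma_k^2$ and the residual $\Sigma_R$ are all unknown.

\begin{definition}[Accuracy]
An estimate $\hd$ is \emph{$(\Delta,\delta)$-accurate} if there is a set $V$ of at least $(1-\delta)p$ variables such that $|\hd(i,j)-d(i,j)|\le\Delta$ for all distinct $i,j\in V$.
\end{definition}

A single set $V$ must serve for all pairs, and hence for all scales.

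\textbf{Identification Problem:} To what accuracy does $\Sigma$ determine $d$?

\textbf{Estimation Problem:} How many i.i.d.\ samples from $N(0,\Sigma)$ are needed to reach that accuracy, and can it be reached in polynomial time?

\section{Analysis under Exact Statistics}

\subsection{Conditions for Identifiability}

Fix $\kappa\ge2$ and $0<\alpha\le1$, and put $\lambda_k=2^k\sigma_k^2$.
\begin{itemize}
\item[(A.1)] \textbf{Balance:} Every $u\in\T_k$ satisfies $2^k/\kappa\le|u|\le2^k$, and $1\le g_i^2\le\kappa$ for all $i$.
\item[(A.2)] \textbf{Supercriticality:} $2^\alpha\le\lambda_{k+1}/\lambda_k\le2$ for all $k<h$.
\item[(A.3)] \textbf{Residual Control:} $\kappa^{-1}\Sigma_M\preceq\Sigma\preceq\kappa\Sigma_M$.
\end{itemize}
Up to a factor $\kappa$, the number $\lambda_k$ is the eigenvalue contributed by one factor of scale $k$. The lower bound in (A.2) says that these eigenvalues grow geometrically, which is the Kesten--Stigum condition. The upper bound says that $\sigma_k$ is nonincreasing. Condition (A.3) is the only assumption on the residual. Section~\ref{sec:disc} gives examples.

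\subsection{Formulation of the Optimization Program}\label{sec:program}

Given $0<\delta<1/2$ and a large absolute constant $C_0$, set
\begin{equation}\label{eq:par}
\tau=\Big(\frac{\delta}{\kappa h}\Big)^{C_0},\qquad \eps=\tau^{68},\qquad \ell=\Big\lceil\frac{72}{\alpha}\log_2\frac1\tau\Big\rceil .
\end{equation}
We maintain disjoint \emph{groups} $G\subseteq[p]$ of a common size $m$, each with a unit vector $w^G$ supported in $G$. Let $U$ be the matrix with columns $w^G$. Then $S=U^T\Sigma U$ is the covariance of the aggregated variables. Let $\hS\succeq0$ be an estimate of $S$; under exact statistics, $\hS=S$.

If two groups lie in the same cell, some combination of their aggregates cancels all coarser factors. Because of the residual, this cannot be verified for a single pair. We therefore test many pairs together, by requiring that their combinations have no sparse direction of large variance.

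Fix a scale $k$ and put $B=2^k/m$. To each pair $e$ of groups assign a matrix $L_e\succeq0$ supported on the $2\times2$ block indexed by $e$. Write $L=\sum_eL_e$ and $W_e=\tr L_e$. With $Z$ ranging over symmetric matrices, compute
\[
\hl=\min\{\nu:\ \hS\preceq\nu I+Z,\ \|Z\|_\infty\le\nu/B\},\qquad \mu=\tau^3\eps\hl .
\]
Let $\K$ be the set of families $(L_e)$ for which, for some $Z$,
\begin{equation}\label{eq:K}
\sum_{e\ni G}W_e\le1\ \text{ for all }G,\qquad L\hS L\preceq\mu I+Z,\qquad\|Z\|_\infty\le\mu/B .
\end{equation}
By a Schur complement the middle constraint is a linear matrix inequality, so $\K$ is convex. We denote by $\mathcal W$ the compact convex set of weight vectors $W$ of members of $\K$.

\subsection{Guarantees and Main Results}

Throughout, $\Delta^*=5\ell\le C\alpha^{-1}\log(\kappa h/\delta)$.

\begin{theorem}[Identifiability]\label{thm:exact}\leavevmode
\begin{itemize}
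\item[a)] Let $b\rho^2<1$. There is an innovation covariance $\Omega$ for which the $(b,\rho)$-tree has $\Sigma=I$. This $\Omega$ has unit diagonal, eigenvalues in $[1-b\rho^2,2]$, and nonzero off-diagonal entries only between siblings.
\item[b)] If two models satisfy (A.1)--(A.3) with the same $\Sigma$, then their merge scales differ by at most $2\Delta^*$ on a set of at least $(1-2\delta)p$ variables.
\item[c)] For each $\alpha\in(0,1)$ there is a constant $\kappa$ with the following property as $p=2^h\to\infty$. There are two models satisfying (A.1)--(A.3) with the same $\Sigma$, and a number $K=(1-o(1))\alpha^{-1}\log_2h$, such that every set on which their merge scales differ by less than $K-1$ has size $o(p)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

Thus, in case (a) the data carry no information about the tree, while (b) and (c) determine the order of the ambiguity above the threshold.

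\section{Sample Analysis of the Algorithm}

\subsection{The Estimator}

Start with singleton groups and standard basis vectors. Put $k_t=(2t+3)\ell$. For $t=0,1,\dots$, as long as $k_{t+1}\le h$, run \emph{stage $t$}. It consists of one partition step at scale $k=k_t+\ell$, followed by $2\ell$ merge steps at scale $k=k_{t+1}$.

Call a group \emph{flat} if $\|w^G_A\|^2\le\tau$ whenever $|A|\le\tau^2m$. Every step first discards the groups that are not flat. It then takes $\hS$ to be the sample covariance of the aggregates on a fresh batch of $\lfloor n/(2h)\rfloor$ samples, and forms $\K$.

\paragraph{Partition step.} For $W\in\mathcal W$, define a partition $\Pc(W)$ of the groups as follows. Start with one part. While some part induces a $W$-weighted Laplacian with second smallest eigenvalue below $2\tau^{12}$, split it at the sparsest threshold cut of a corresponding eigenvector. Let $\chi(W)$ be the indicator vector of the pairs separated by $\Pc(W)$. With $W^1=0$ and $T=\lceil p^4\tau^{-12}\rceil$, iterate the Euclidean projections
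\[
W^{s+1}=\operatorname{Proj}_{\mathcal W}\big(W^s+T^{-1/2}\chi(W^s)\big).
\]
Set $\Pc_t=\Pc(W^s)$ for a uniformly random $s\in[T]$. We also view $\Pc_t$ as a partition of $[p]$, in which previously discarded variables are singletons.

\paragraph{Merge step.} Pair the groups arbitrarily within each part of $\Pc_t$, discarding at most one group per part. Maximize $\sum_eW_e$ over the members of $\K$ supported on these pairs. Discard the pairs with $W_e<1/2$. For each remaining pair, let $a_e$ and $a_e^\perp$ be orthonormal eigenvectors of the block $L_e$, with $a_e$ belonging to the larger eigenvalue. Replace the pair by its union, with weight vector $Ua_e^\perp$.

\paragraph{Output.} Let $\hd(i,j)$ be the smallest $k_t$ such that $i$ and $j$ share a part in stage $t$ and in all later stages. If there is no such $t$, let $\hd(i,j)=h$.

\subsection{Guarantees and Main Results}

\begin{theorem}[Recovery]\label{thm:main}
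Assume (A.1)--(A.3), and let $n\ge(\kappa h/\delta)^{C/\alpha}$. With probability at least $1-\delta$, the following hold.
\begin{itemize}
\item[a)] The estimate $\hd$ is $(\Delta^*,\delta)$-accurate.
\item[b)] For every scale $j$, one of the computed matrices $U$, determined by $j$, has at most $2^{\Delta^*}p/2^j$ columns and satisfies
$\sum_{u\in\T_j}\|g_u-UU^Tg_u\|^2\le\delta\|g\|^2$.
\end{itemize}
The estimator uses only $\kappa$, $\alpha$, $\delta$ and the data. It solves $\operatorname{poly}(p,n)$ semidefinite programs and eigenvalue problems of polynomial size.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{theorem}[Necessary sample size]\label{thm:lower}
For each $\alpha\in(0,1)$ there is a constant $\kappa$ with the following property as $p=2^h\to\infty$. Any estimator that is $(h/5,\,0.1)$-accurate with probability at least $0.9$ on all models satisfying (A.1)--(A.3) needs
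\[
n\ge h^{1/\alpha-1-o(1)} .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\textbf{Remarks:}
\begin{enumerate}
\item \textbf{Sample complexity.} For fixed $\alpha\le1/2$ and a sufficiently large constant $\kappa$, the two theorems give sample complexity $(\log p)^{\Theta(1/\alpha)}$. For $\alpha<1/3$, the lower bound exceeds the $O(\log^2p)$ samples that suffice without a residual~\cite{MRS}. Our constant $C$ is large and has not been optimized.
\item \textbf{Weak factors.} Part (b) recovers a low-dimensional space containing the loadings of each scale. When $\lambda_k=2^{\alpha k}$ with $\alpha<1$, even the top eigenvalue, of order $p^\alpha$, is far below the noise level $p/n$ of the sample covariance.
\item \textbf{Other distributions.} Gaussianity is used only for entrywise concentration of $\hS$. Sub-Gaussian tails of the standardized linear forms are enough.
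\end{enumerate}

\section{Discussions and Special Cases}\label{sec:disc}

\subsection{Latent Markov plus Sparse Independence Models}

Consider the decomposition $\Sigma=\Sigma_M-\Sigma_R$ of~\cite{JA}, now with a latent Markov part. Let $\sigma_0=1$, so that $\Sigma_M\succeq I$. Suppose that $\Sigma_R$ has at most $s$ nonzero entries per row, each at most $1$ in magnitude, and that $\Sigma\succeq\beta I$. Since $\|\Sigma_R\|\le s$,
\[
(1+s/\beta)^{-1}\Sigma_M\preceq\Sigma\preceq(1+s)\Sigma_M .
\]
Theorem~\ref{thm:main} therefore applies with a sample size polynomial in $s$, $1/\beta$ and $\log p$. It needs no support, sign or incoherence condition.

\subsection{Residual Correlations at Every Scale}

\begin{corollary}[Sharp threshold]
Consider the $(b,\rho)$-tree with $\kappa_0^{-1}I\preceq\Omega\preceq\kappa_0I$. If $b\rho^2>1$, then Theorem~\ref{thm:main} applies for every $\kappa_0$, with $\alpha=\log_b(b\rho^2)$ and $\kappa=O_{b,\rho}(\kappa_0)$. If $b\rho^2<1$, then for some $\kappa_0$ depending only on $b$ and $\rho$, every ordering of the leaves is compatible with the same distribution.
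\end{corollary}
\begin{proof}
The leaves are a linear function of $\zeta$, so $\Sigma$ is within a factor $\kappa_0$ of its value at $\Omega=I$. In that model, a subtree $u$ with $b^j$ leaves contributes $\mathbf 1_u\mathbf 1_u^T$ with a coefficient of order $\rho^{2j}=(b^j)^{\alpha-1}$. Let $\T_k$ consist of the largest subtrees with at most $2^k$ leaves, and let $\lambda_k=2^{\alpha k}$. Each generation appears between $1$ and $\lceil\log_2b\rceil$ times in~\eqref{eq:model}, which gives (A.1)--(A.3). The second claim is Theorem~\ref{thm:exact}(a).
\end{proof}

A matrix $\Omega$ that is sparse and block diagonal by scale gives a directed counterpart of the model of~\cite{CCW}. Their model specifies the covariance of each scale given all the others, and is covered only when it satisfies (A.1)--(A.3).

\section{Proof Outline}

The Markov part and the residual cannot be separated locally, so some variables will be placed in the wrong group. We measure this by the \emph{defect} of a cell, the fraction of its loading vector that is lost inside the surviving groups. The difficulty is that the recursion runs through $\log_2p$ scales. If each step multiplied the defect by a factor depending on $\kappa$, the sample size would be polynomial in $p$.

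Suppose all defects are at most $\eps$. A contrast between two correctly paired groups puts only a small weight on misplaced variables, and each cell has misplaced only an $\eps$ fraction of its variables. These two small factors multiply. Correct pairings therefore pass the test~\eqref{eq:K} at a tolerance much smaller than $\eps$ (Lemma~\ref{lem:feas}). Conversely, any pairing that passes the test creates a new defect much smaller than $\eps$ (Lemma~\ref{lem:sound}). This gap absorbs every factor of $\kappa$. A potential function shows that the new defects merely add up (Lemma~\ref{lem:add}). Finally, the partition step supplies pairings that are mostly correct, so few variables are discarded (Lemma~\ref{lem:part}).

For the lower bounds, we alter a fraction of about $1/\log p$ of the cells at regularly spaced scales. A bounded residual hides each alteration for about $\alpha^{-1}\log_2\log p$ scales, and almost every variable has an altered ancestor.

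\section{Conclusion}

We have shown that a latent multi-resolution hierarchy survives arbitrary bounded residual correlations above the Kesten--Stigum threshold, and can be erased by them below it. Above the threshold it can be learned efficiently from polylogarithmically many samples. We estimate the hierarchy and its loading spaces, but not the entries of the residual, which are not identifiable by Theorem~\ref{thm:exact}(c). The exact power of $\log p$ remains open. So does the case where the cells of one scale differ polynomially in size or strength, since $\kappa$ is then a power of $p$.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\textbf{Part (a).} On each set of siblings, let $\Omega=(I-\rho^2\mathbf 1\mathbf 1^T)/(1-\rho^2)$. Make these blocks independent of one another and of the root. The diagonal is $1$, and the eigenvalues of a block are $1/(1-\rho^2)$ and $(1-b\rho^2)/(1-\rho^2)$. If one generation is i.i.d.\ standard Gaussian, then the sibling sets of the next are independent with covariance $\rho^2\mathbf 1\mathbf 1^T+(I-\rho^2\mathbf 1\mathbf 1^T)=I$. The claim follows by induction.

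\textbf{Part (b).} Run the estimator on samples from $N(0,\Sigma)$. By Theorem~\ref{thm:main}, with probability at least $1-2\delta>0$ its output is $(\Delta^*,\delta)$-accurate for both models. Intersect the two sets $V$.

\textbf{Part (c).} Take the dyadic hierarchy on $p=2^h$ variables, with $g=\mathbf 1$ and $\sigma_k^2=2^{(\alpha-1)k}$. Put
\[
K_0=\lfloor\log_2(h/\log^2h)\rfloor,\qquad K=\lfloor K_0/\alpha\rfloor .
\]
For large $h$ we have $1\le K_0<K$, and $2^{-K_0}h/K\to\infty$. Call a scale $k$ \emph{marked} if it is a multiple of $K$ and $k+K<h$. For marked $k$, call the leftmost scale-$k$ cell of each scale-$(k+K_0)$ cell \emph{special}. A cell of scale $k+r$ contains at most $\max(1,2^{r-K_0})$ special cells of scale $k$.

\begin{lemma}\label{lem:hide}
For each marked $k$, each $0<r<K$ and each $v\in\T_{k+r}$, replace $\mathbf 1_v$ in~\eqref{eq:model} by $\mathbf 1_v+\sum_s\pm\mathbf 1_s$, where the sum has at most $2\max(1,2^{r-K_0})$ cells $s\in\T_k$. Suppose each $s$ is used by at most two cells $v$ of each scale. Then the new matrix is within a factor $\kappa(\alpha)$ of $\Sigma_M$ in the semidefinite order.
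\end{lemma}
\begin{proof}
Write $\Sigma_M=\Phi\Phi^T$, where $\Phi$ has the columns $\sigma_j\mathbf 1_v$ for $v\in\T_j$. The new matrix is $\Phi(I+E)(I+E)^T\Phi^T$, with nonzero entries $E_{sv}=\pm\sigma_{k+r}/\sigma_k$. Split $E=\sum_rE_r$ according to $r$. A squared spectral norm is at most the largest absolute row sum times the largest absolute column sum. Using also $\alpha K\le K_0$,
\[
\|E_r\|^2\le4\cdot2^{(\alpha-1)r}\max(1,2^{r-K_0})\le4\max\big(2^{-(1-\alpha)r},2^{-\alpha(K-r)}\big).
\]
So $\|E\|$ is bounded in terms of $\alpha$. The nonzero rows of $E$ are at marked scales and its nonzero columns are not. Hence $E^2=0$ and $(I+E)^{-1}=I-E$. We may take $\kappa=\max\{2,(1+\|E\|)^2\}$.
\end{proof}

Define a second hierarchy as follows. For each marked $k$ and each cell of scale $k+K$, exchange every special scale-$k$ cell in its left half with the corresponding cell in its right half. This changes only the partitions strictly between $k$ and $k+K$. By Lemma~\ref{lem:hide}, both models satisfy (A.3) with $\Sigma=\Sigma_M$.

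Let $s$ be special of scale $k$ and let $\bar s$ be its sibling. For $i\in s$ and $j\in\bar s$, the two merge scales are $k+1$ and $k+K$. A set $V$ as in the statement must therefore miss $s$ or $\bar s$ entirely. So in each cell of scale $k+K$, it misses a fraction at least $2^{-K_0}$ of the cells of scale $k$. Descending through the marked scales gives
\[
|V|\le(1-2^{-K_0})^{\lfloor(h-1)/K\rfloor}p=o(p).
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Invariants}

Write $x\lesssim y$ if $x\le(\kappa h)^Cy$ for an absolute constant $C$ that does not depend on $C_0$. In particular, a sum over scales or steps is $\lesssim$ its largest term. We choose $C_0$ last, so that one factor of $\tau$ outweighs all these losses.

For a cell $u$, put $\phi^u=g_u/\|g_u\|$ and $f^u=U^T\phi^u$. Let $P_j=\sum_{u\in\T_j}\phi^u(\phi^u)^T$, an orthogonal projection. Conditions (A.1)--(A.3) and~\eqref{eq:par} give
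\begin{gather}
\kappa^{-2}\sum_j\lambda_jP_j\preceq\Sigma\preceq\kappa^2\sum_j\lambda_jP_j,\label{eq:sand}\\
\lambda_j\|P_j\|_\infty\le\kappa^22^{-k}\lambda_k\quad(j\ge k),\qquad\lambda_{k-\ell}\le\tau^4\eps\lambda_k .\label{eq:tail}
\end{gather}
The \emph{defect} of $u$ is $\psi(u)=\sum_G\psi_G(u)$, summed over the current groups, where
\begin{equation}\label{eq:def}
\psi_G(u):=\|\phi^u_G\|^2-\ip{w^G}{\phi^u}^2\ \ge\ \|\phi^u_G\|^2\,\|w^G_{G\setminus u}\|^2 .
\end{equation}
The inequality is Cauchy--Schwarz. It shows that if $G$ is flat and $|G\cap u|\le\tau^2m$, then
\begin{equation}\label{eq:minor}
\|\phi^u_G\|^2\le2\psi_G(u),\qquad\ip{w^G}{\phi^u}^2\le2\tau\psi_G(u).
\end{equation}
A step at scale $k$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(R.1)] At its start, $\psi(u)\le\eps\max(1,\lambda_k/\lambda_j)$ for all $j\ge k-\ell$ and $u\in\T_j$.
\item[(R.2)] At least $p/2$ variables remain after the flatness test.
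\item[(R.3)] $\|\hS-S\|_\infty\le\tau^4\eps\lambda_k/B$.
\end{itemize}
Discarding groups does not increase any defect. There are at most $2h$ steps. Stage $t$ starts with $m=2^{k_t-3\ell}$, and all of its steps have $m\le2^{k_t-\ell}$ and $B\le2^{5\ell}$.

\subsection{Proof of the Theorem}

We use the lemmas of Appendix~\ref{app:aux} to show by induction that every step is regular and discards $\lesssim\tau p$ variables.

\emph{Sampling.} Since $\|w^G\|_1^2\le m\le2^k$, \eqref{eq:sand} and~\eqref{eq:tail} give $S_{GG}\lesssim\lambda_k$. The batch is independent of $U$. For batch size $n_0$ and $0<x\le1$, the usual Gaussian bound \cite[Lemma~1]{RWRY} gives
\[
\Pr\big(\|\hS-S\|_\infty>x\max_GS_{GG}\big)\le4p^2e^{-n_0x^2/C}.
\]
As $B\le32\tau^{-360/\alpha}$, our sample size makes (R.3) fail with probability at most $\tau$ in each step. The conclusion of Lemma~\ref{lem:part} fails with probability at most $\tau$ in each stage. The total is at most $3h\tau\le\delta$, and we assume that no failure occurs.

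\emph{Defects.} In a regular merge step, the larger eigenvalue of each retained block is at least $1/4$. So for $u\in\T_j$ with $k-\ell\le j\le k$, Lemma~\ref{lem:sound}(a) gives
\[
\sum_{e\text{ retained}}\ip{Ua_e}{\phi^u}^2\le16\|Lf^u\|^2\lesssim\tau\eps\lambda_k/\lambda_j .
\]
Apply Lemma~\ref{lem:add}, using the scale $k_{t'+1}$ for the merges of each completed stage $t'$. At the start of stage $t$ we obtain
\begin{equation}\label{eq:start}
\psi(u)\le\eps\qquad\text{for all }u\in\T_j,\ j\ge k_t .
\end{equation}
This gives (R.1) for the partition step. Within stage $t$, for $j\ge k_t+\ell$, use in addition the scale $\min(j,k_{t+1})$ for the merges already made in that stage. This gives $\psi(u)\lesssim\tau\eps\max(1,\lambda_{k_{t+1}}/\lambda_j)$, and hence (R.1) for the next merge step.

\emph{Discarded variables.} By Lemma~\ref{lem:att}, the flatness test removes $\lesssim\tau^{32}p$ variables. Let $X_t$ be the exceptional set of Lemma~\ref{lem:part}. At most $|\T_{k_t}|\le\kappa p2^{-k_t}$ parts contain a remaining variable outside $X_t$. So the unpaired groups in a merge step contain at most $|X_t|+\kappa2^{-\ell}p\lesssim\tau p$ variables.

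Only $\lesssim\tau p/m$ groups have more than $\tau^4m$ members in $X_t$, or are not attached at scale $k$. A pair containing no such group is good in the sense of Lemma~\ref{lem:feas}, because its members outside $X_t$ lie in one cell of scale $k_t+\ell=k-\ell$. That lemma shows that the maximizer has $\sum_e(1-W_e)\lesssim\tau p/m$. Hence the pairs with $W_e<1/2$ contain $\lesssim\tau p$ variables.

For large $C_0$, all discarded variables and all sets $X_t$ together number at most $\delta p/(2\kappa)$. This gives (R.2) and closes the induction.

\emph{Part (a).} Let $V$ consist of all other variables. For $i,j\in V$ and every stage $t$,
\[
d(i,j)\le k_t\ \Longrightarrow\ i,j\text{ share a part of }\Pc_t\ \Longrightarrow\ d(i,j)\le k_t+\ell .
\]
If $\hd(i,j)=k_t$ with $t\ge1$, then $k_t-2\ell<d(i,j)\le k_t+\ell$. If $\hd(i,j)=k_0=3\ell$, then $d(i,j)\le4\ell$. If $\hd(i,j)=h$, then either $d(i,j)>h-4\ell$, or no stage was run and $h<5\ell$. In every case the error is at most $5\ell$.

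\emph{Part (b).} For $j<k_0$, take $U=I$. Otherwise let $k_t\le j<k_{t+1}$, and take $U$ after $t$ completed stages, where~\eqref{eq:start} holds. It has at most $p2^{3\ell-k_t}\le2^{5\ell}p/2^j$ columns. The error is at most $\eps\|g\|^2$ plus the squared loadings of the discarded variables. The latter sum to at most $\delta p/2\le\delta\|g\|^2/2$.\qed

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Attached Groups}

For a scale $j$, let $q^G=(\ip{w^G}{g_u})_{u\in\T_j}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:q}
\|q^G\|_1\le\sum_u\|w^G_u\|\,\|g_{G\cap u}\|\le\|g_G\| .
\end{equation}
Say that $G$ is \emph{attached} to $u$ if $|q^G(u)|\ge(1-\tau^{36})\|g_G\|$.

\begin{lemma}\label{lem:att}
If $\psi\le\eps$ on $\T_j$, then all but $\kappa\tau^{32}p/m$ groups are attached to a cell of scale $j$. If $G$ is attached to $u$, then
\[
|G\setminus u|\le2\kappa\tau^{36}m,\qquad\|w^G_{G\setminus u}\|^2\le2\tau^{36},\qquad\|w^G_A\|^2\le2\kappa|A|/m+8\tau^{36}\ \text{ for all }A .
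\]
In particular, $G$ is flat.
\end{lemma}
\begin{proof}
An unattached group has $\|q^G\|^2\le\|q^G\|_\infty\|q^G\|_1\le\|g_G\|^2-\tau^{36}m$. On the other hand,
\[
\sum_G\big(\|g_G\|^2-\|q^G\|^2\big)=\sum_u\|g_u\|^2\psi(u)\le\eps\kappa p .
\]
This proves the first claim. Attachment forces $\|g_{G\cap u}\|\ge(1-\tau^{36})\|g_G\|$ and $\|w^G_u\|\ge1-\tau^{36}$, which give the first two bounds. By~\eqref{eq:q}, $|\ip{w^G}{g_G}|\ge(1-2\tau^{36})\|g_G\|$. So $w^G$ is within squared distance $4\tau^{36}$ of $\pm g_G/\|g_G\|$, which gives the third.
\end{proof}

\begin{lemma}\label{lem:scale}
In a regular step, $\lambda_k\lesssim\hl\lesssim\lambda_k$.
\end{lemma}
\begin{proof}
For the upper bound, use~\eqref{eq:sand}. The terms $\lambda_jU^TP_jU$ with $j\le k$ have norm at most $\lambda_k$. Those with $j>k$ have entries $\lesssim\lambda_k/B$ by~\eqref{eq:tail}, as does $\hS-S$. Put the latter terms into $Z$.

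For the lower bound, at least $p/(4m)$ groups are attached at scale $k$. So some $u\in\T_k$ has at least $B/(4\kappa)$ groups attached to it. It has at most $2B$, since each has more than half its members in $u$. Each of them satisfies $f^u(G)^2\ge1/(2\kappa B)$. Let $z$ be the normalized restriction of $f^u$ to these groups. Then $z^TSz\ge\kappa^{-2}\lambda_k\ip{z}{f^u}^2\ge\lambda_k/(8\kappa^4)$. Since $\|z\|_1^2\le2B$, we also have $z^TSz\le3\hl+2\tau^4\eps\lambda_k$.
\end{proof}

\subsection{Feasibility Conditions}

The first constraint in~\eqref{eq:K} implies that each row of $L$ has $\ell_1$ norm at most $2$. Thus $L$ has operator norm at most $2$ on both $\ell_1$ and $\ell_2$.

Call a pair of groups \emph{good} if both are attached at scale $k$, and some cell of scale $k-\ell$ contains all but at most $\tau^4m$ members of each.

\begin{lemma}\label{lem:feas}
In a regular step, the indicator vector of any matching of good pairs belongs to $\mathcal W$.
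\end{lemma}
\begin{proof}
For $e$ in the matching and $j\ge k-\ell$, let $u_j(e)\in\T_j$ contain the cell in the definition of a good pair. Both groups are attached to $u_k(e)$, since it contains most of their members. Choose a unit vector $a_e$ supported on $e$ and orthogonal to $f^{u_k(e)}$, and put $L_e=a_ea_e^T$.

Let $D$ have columns $a_e$, and let $Y=UD$. Its columns $y^e$ are unit vectors with disjoint supports. By~\eqref{eq:sand},
\[
LSL\preceq\kappa^2\sum_j\lambda_j\,DY^TP_jYD^T .
\]
We consider three ranges of $j$.

\emph{Scales $j<k-\ell$.} Each term has norm at most $\lambda_{k-\ell}\le\tau^4\eps\lambda_k$.

\emph{Scales $k-\ell\le j\le k$.} Write $y^e=x^e+r^e$, with $x^e$ inside $u_j(e)$ and $r^e$ outside it. Then $r^e$ has at most $2\tau^4m$ nonzero entries, and $\|r^e\|^2\lesssim\tau^4$ by Lemma~\ref{lem:att}. Put $\psi_j=\max_{u\in\T_j}\psi(u)$, and let $\beta$ be a unit coefficient vector.

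Let $O$ be the union of the supports of the $r^e$. A cell $u\in\T_j$ meets $O$ only in groups with $|G\cap u|\le\tau^4m$. So $\|\phi^u_O\|^2\le2\psi_j$ by~\eqref{eq:minor}. Cauchy--Schwarz within each cell gives
\[
\Big\|P_j\sum_e\beta_er^e\Big\|^2\le2\psi_j\Big\|\sum_e\beta_er^e\Big\|^2\lesssim\tau^4\psi_j .
\]
Now let $u=u_j(e)$. Since $y^e\perp g_{u_k(e)}$, we have $\ip{x^e}{g_u}=-\ip{r^e}{g_{u_k(e)}}$. Therefore
\[
\ip{x^e}{g_u}^2\le2\kappa\tau^4m\sum_{G\in e}\|w^G_{G\setminus u}\|^2\le4\kappa\tau^4\|g_u\|^2\sum_{G\in e}\psi_G(u),
\]
where the last step uses~\eqref{eq:def} and $\|g_{G\cap u}\|^2\ge m/2$. Hence $\sum_{e:\,u_j(e)=u}\ip{x^e}{\phi^u}^2\lesssim\tau^4\psi_j$. Each $x^e$ lies in a single cell, so $\|P_j\sum_e\beta_ex^e\|^2\lesssim\tau^4\psi_j$ as well. By (R.1), $\lambda_j\|P_jY\|^2\lesssim\tau^4\eps\lambda_k$.

\emph{Scales $j>k$.} Now let $r^e$ be the part of $y^e$ outside $u_k(e)$. The inside part is orthogonal to $g$, so $P_jy^e=P_jr^e$. Lemma~\ref{lem:att} gives $\|r^e\|_1^2\lesssim\tau^{72}m=\tau^4\eps m$. By~\eqref{eq:tail}, the entries of $\lambda_jY^TP_jY$ are $\lesssim\tau^4\eps\lambda_k/B$. Conjugation by $D$ does not increase the largest entry.

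Let $Z$ be the sum of the terms with $j>k$ and of $L(\hS-S)L$. We have shown that $L\hS L\preceq\nu I+Z$, with $\nu$ and $B\|Z\|_\infty$ both $\lesssim\tau^4\eps\lambda_k$. By Lemma~\ref{lem:scale}, both are at most $\mu=\tau^3\eps\hl$.
\end{proof}

\subsection{Control of Feasible Solutions}

\begin{lemma}\label{lem:sound}
Consider a regular step and a member of $\K$.
\begin{itemize}
\item[a)] If it is supported on a matching, then $\|Lf^u\|^2\lesssim\tau\eps\lambda_k/\lambda_j$ for all $u\in\T_j$ with $k-\ell\le j\le k$.
\item[b)] In general, the pairs whose groups are not attached to a common cell of scale $k$ have total weight $\lesssim\tau^{17}p/m$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $u\in\T_j$ with $k-\ell\le j\le k$. Write $f^u=f'+f''$, where $f'$ is the restriction to the groups with $|G\cap u|>\tau^2m$. There are at most $B/\tau^2$ such groups. By~\eqref{eq:minor} and (R.1),
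\[
\|f''\|^2\le2\tau\eps\lambda_k/\lambda_j .
\]
Put $z=Lf'$, so that $\|Lf^u\|\le\|z\|+2\|f''\|$. Either $\|z\|\le4\|f''\|$, or $\ip{z}{Lf^u}\ge\|z\|^2/2$. In the second case, combine $S\succeq\kappa^{-2}\lambda_jf^u(f^u)^T$ with~\eqref{eq:K}, (R.3) and Lemma~\ref{lem:scale} to get
\begin{equation}\label{eq:test}
\lambda_j\|z\|^4\lesssim z^TLSLz\lesssim\tau^3\eps\lambda_k\big(\|z\|^2+\|z\|_1^2/B\big).
\end{equation}
For a matching, $z$ has at most $2B/\tau^2$ nonzero entries. Then $\|z\|_1^2/B\le2\tau^{-2}\|z\|^2$, and (a) follows.

In general, $\|z\|\le2$ and $\|z\|_1^2\le4\|f'\|_1^2\le4B/\tau^2$. For $j=k$, both cases give $\|Lf^u\|\lesssim\eps^{1/4}=\tau^{17}$. Let $\Gamma_e$ be the Gram matrix of $q^G$ and $q^{G'}$ at scale $k$, for $e=\{G,G'\}$. Then
\[
\sum_e\tr(L_e\Gamma_e)=\sum_{u\in\T_k}\|g_u\|^2\ip{f^u}{Lf^u}\lesssim\tau^{17}p,
\]
and all terms are nonnegative. Suppose $G$ and $G'$ are attached to different cells. By~\eqref{eq:q}, the vectors $q^G/\|g_G\|$ and $q^{G'}/\|g_{G'}\|$ are within $2\tau^{36}$ of two orthogonal unit vectors. Hence $\Gamma_e\succeq(m/2)I$, and such pairs have total weight $\lesssim\tau^{17}p/m$. Pairs containing an unattached group have total weight at most $\kappa\tau^{32}p/m$.
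\end{proof}

\subsection{Accumulation of Errors}

\begin{lemma}\label{lem:add}
Let $j_1\le\dots\le j_r\le j$ be scales. Suppose that the $s$th merge step satisfies $\sum_e\ip{Ua_e}{\phi^v}^2\le\eps_s$ for every $v\in\T_{j_s}$, where $e$ runs over its retained pairs. Then after $r$ merge steps, $\psi(u)\le2\sum_s\eps_s$ for every $u\in\T_j$.
\end{lemma}
\begin{proof}
Fix $u$. For a scale $i\le j$, let $q$ be the vector of the numbers $\ip{w^G}{g_v}$ over the cells $v\in\T_i$ contained in $u$. Define
\[
\Psi_i(G)=\|g_{G\cap u}\|^2+\|q\|_1^2-2\|q\|^2 .
\]
It vanishes on the initial singletons. As in~\eqref{eq:q}, $\|q\|\le\|q\|_1\le\|g_{G\cap u}\|$, so it is nonnegative. Discarding a group therefore cannot increase $\sum_G\Psi_i(G)$.

Passing to a coarser scale does not increase $\Psi_i(G)$. It suffices to check this when two entries of $q$ are replaced by their sum. If their signs agree, $\|q\|_1$ is unchanged and $\|q\|$ does not decrease. Otherwise, let their magnitudes be $x\ge y$. Then $2\|q\|^2$ falls by $4xy$, while $\|q\|_1^2$ falls by $4y(\|q\|_1-y)\ge4xy$.

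A merge rotates two vectors $q,q'$ into a retained vector $q^+$ and a dropped vector $q^-$. Thus
\[
\|q^+\|^2=\|q\|^2+\|q'\|^2-\|q^-\|^2,\qquad\|q^+\|_1^2\le\|q\|_1^2+\|q'\|_1^2,
\]
the second by Cauchy--Schwarz. The total potential grows by at most $2\|q^-\|^2$. At scale $j_s$, the whole $s$th step therefore adds at most $2\eps_s\sum_{v\subseteq u}\|g_v\|^2=2\eps_s\|g_u\|^2$.

Follow the potential through the scales $j_1,\dots,j_r,j$. At scale $j$ the vector $q$ has one entry, and $\Psi_j(G)=\|g_u\|^2\psi_G(u)$.
\end{proof}

\subsection{The Partition Step}

\begin{lemma}\label{lem:part}
In a regular partition step, with probability at least $1-\tau$ there is a set $X_t$ of $\lesssim\tau^5p$ variables such that, for all remaining variables $i,j\notin X_t$,
\[
d(i,j)\le k-\ell\ \Longrightarrow\ i,j\text{ share a part of }\Pc_t\ \Longrightarrow\ d(i,j)\le k .
\]
\end{lemma}
\begin{proof}
We use Cheeger's inequalities in the following form~\cite{AM,Mo}. Let a graph have weighted degrees at most $1$ and second smallest Laplacian eigenvalue $\theta$. Every cut has weight at least $\theta/2$ times the size of its smaller side. Some threshold cut of the eigenvector has weight at most $\sqrt{2\theta}$ times that size.

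Charge each split to its smaller side. A group is charged at most $h$ times, so for every $W\in\mathcal W$,
\begin{equation}\label{eq:cut}
\ip{\chi(W)}{W}\le2\tau^6hp/m .
\end{equation}

\emph{Second implication.} Label each group by the scale-$k$ cell to which it is attached, and give each unattached group its own label. In a part of $\Pc(W)$, every label class except the largest has at most half the groups. Its boundary within the part thus has weight at least $\tau^{12}$ times its size. By Lemma~\ref{lem:sound}(b), these classes contain $\lesssim\tau^5p/m$ groups in total.

\emph{First implication.} Among the groups attached at both scales $k-\ell$ and $k$, form a class for each cell of scale $k-\ell$. Any two groups in a class are a good pair. Let $W^*$ be the expected indicator vector of a uniformly random maximum matching within each class. By Lemma~\ref{lem:feas} and convexity, $W^*\in\mathcal W$. In a class of size $N$, each pair has $W^*_e\ge1/N$.

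As in online gradient ascent~\cite{Zi}, the projection gives
\[
\|W^{s+1}-W^*\|^2\le\|W^s-W^*\|^2-2T^{-1/2}\ip{\chi(W^s)}{W^*-W^s}+p^2/T .
\]
Sum over $s$, and use $\|W^*\|\le p$ and~\eqref{eq:cut}. The average of $\ip{\chi(W^s)}{W^*}$ is at most $2\tau^6hp/m+p^2T^{-1/2}\lesssim\tau^6p/m$. By Markov's inequality, with probability at least $1-\tau$ the chosen partition cuts a $W^*$-weight $\lesssim\tau^5p/m$.

If the largest piece of a class of size $N$ has size $N_1$, then at least $N(N-N_1)/2$ of its pairs are cut. Hence $\lesssim\tau^5p/m$ groups lie outside the largest piece of their class.

Let $X_t$ contain the members of the two exceptional families of groups above, and of all groups unattached at either scale. Add each variable that lies outside a cell of either scale to which its group is attached. Lemma~\ref{lem:att} applies at both scales, because~\eqref{eq:start} holds at a partition step. It gives $|X_t|\lesssim\tau^5p$, and both implications hold outside $X_t$.
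\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Use the dyadic model and the special cells of Appendix~\ref{app:exact}. For each marked $k$ and each cell $v$ of a scale strictly between $k$ and $k+K$, delete the special scale-$k$ cells from $\mathbf 1_v$. By Lemma~\ref{lem:hide}, the resulting covariance satisfies (A.3).

A special cell $s$ of scale $k$ now receives no innovation from the scales $k+1,\dots,k+K-1$. The observation on $s$ is $F_s\mathbf 1_s+x^s$. Here $F_s$ is a sum of terms $\sigma_j\zeta_v$, at most one for each $j\ge k+K$. The vector $x^s$ comes from the cells inside $s$, and includes the term $\sigma_k\zeta_s\mathbf 1_s$.

For a special cell $s$ in the left half of $[p]$, let $s'=s+p/2$, which is also special. Let $\pi_s$ be the permutation exchanging $i$ and $i+p/2$ for all $i\in s$. These permutations commute. For a binary vector $\omega=(\omega_s)$, relabel the variables by $\prod_s\pi_s^{\omega_s}$. This gives a law $Q_\omega$ and merge scales $d_\omega$ satisfying (A.1)--(A.3).

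Suppose $\omega$ and $\omega'$ differ only at $s$. To bound their divergence we may relabel so that $\omega=0$. Condition on the innovations of all cells not contained in $s$ or $s'$. The vectors $x^s$ and $x^{s'}$ are independent copies of one another. So the exchange has the same effect on the law as shifting $\zeta_s$ and $\zeta_{s'}$ by $\pm(F_s-F_{s'})/\sigma_k$. By convexity and data processing,
\[
\mathrm{KL}(Q_\omega\,\|\,Q_{\omega'})\le\frac{\mathbb E(F_s-F_{s'})^2}{\sigma_k^2}\le\frac{4}{\sigma_k^2}\sum_{j\ge k+K}\sigma_j^2=O_\alpha\big(2^{-(1-\alpha)K}\big).
\]
If $n\le c_\alpha2^{(1-\alpha)K}$ for a small constant $c_\alpha$, Pinsker's inequality bounds the total variation distance between the two $n$-sample laws by $0.1$.

Draw $\omega$ uniformly. Independently, draw $(i,j)$ uniformly among the pairs with dyadic merge scale $h'=\lfloor h/2\rfloor$. Then $d_\omega(i,j)\in\{h',h\}$. Membership in special cells at different marked scales depends on disjoint binary digits. So with probability at least $1-(1-2^{-K_0})^{\lfloor h'/K\rfloor}=1-o(1)$, the variable $i$ lies in a special cell of scale below $h'$. Flipping the bit for that cell switches the value of $d_\omega(i,j)$. No procedure can therefore guess this value with probability above $0.55+o(1)$.

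On the other hand, $i$ and $j$ are each uniform on $[p]$, so both lie in any given set of $0.9p$ variables with probability at least $0.8$. Since $h-h'>2h/5$, an estimator as in the theorem would give the correct value with probability at least $0.72$. Hence $n>c_\alpha2^{(1-\alpha)K}=h^{1/\alpha-1-o(1)}$.\qed

\end{document}
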